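# Hierarchical exact controllability of a fourth order parabolic equation: at most one trajectory below a sharp distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Stackelberg–Nash strategies for the linear biharmonic heat equation with clamped boundary conditions in dimension $n\ge2$. The known exact controllability theorem lets the leader reach an arbitrary trajectory, provided that the targets of the followers are tied to that trajectory. We fix the targets and ask how many trajectories can be reached. We first show that if one follower observes part of the edge of its own control region, away from the other controls, then at most one trajectory is reachable. This holds for all weights and all control times, even if the initial state is free. We then prove the same result across a gap. Here the follower acts on a ball of radius $r$, a concentric ball of radius $R$ in the domain is free of other controls, and the follower observes a $C^1$ set at a distance $D\ne\sqrt2\,r$ with
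$$0<D<\min\{R-r,\ (\sqrt2-1)(R+r)\}.$$
Finally, we show that this bound is sharp. If both gaps exceed it, the leader surrounds the followers, and the followers' controls are sufficiently expensive, then every trajectory is reachable for all square integrable targets.

## 1. Introduction

Many controlled processes are run by several agents whose aims do not coincide, and game theory supplies the notions of solution for them. In the hierarchical model of von Stackelberg [18], a leader announces its action and the other agents respond. If these followers do not cooperate, their response is an equilibrium in the sense of Nash [16]. The leader must then achieve its goal against reactions that it can predict but cannot prescribe.

For partial differential equations, this point of view goes back to Lions [14] and to Díaz and Lions [6], who considered approximate controllability. Exact controllability to trajectories was obtained for second order parabolic equations by Araruna, Fernández-Cara and Santos [1], and the geometric assumptions were relaxed in [2]. See [10] for a robust version and [3] for the Kuramoto–Sivashinsky equation.

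Null controllability of fourth order parabolic equations in several dimensions was proved by Guerrero and Kassab [8] and, for clamped boundary conditions, by Le Rousseau and Robbiano [13] and Kassab [11]. You and Li [20] treated the corresponding Stackelberg–Nash problem. Their paper is our starting point.

We consider their system without lower order terms:
$$
\begin{cases}
u_t+\Delta^2u=f\chi_{\mathcal O}+v_1\chi_{\mathcal O_1}+v_2\chi_{\mathcal O_2}&\text{in }Q=\Omega\times(0,T),\\
u=\partial u/\partial\vec n=0&\text{on }\partial\Omega\times(0,T),\\
u(0)=u_0\in L^2(\Omega).
\end{cases}\tag{1.1}
$$
Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a smooth bounded connected open set. The leader is $f\in L^2(\mathcal O\times(0,T))$. The follower $v_i\in L^2(\mathcal O_i\times(0,T))$ has the cost
$$
J_i=\frac{\alpha_i}2\int_0^T\!\!\int_{\mathcal O_{i,d}}|u-\zeta_{i,d}|^2\,dxdt+\frac{\mu_i}2\int_0^T\!\!\int_{\mathcal O_i}|v_i|^2\,dxdt .
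$$
The sets $\mathcal O,\mathcal O_i,\mathcal O_{i,d}\subset\Omega$ are open and nonempty, $\zeta_{i,d}\in L^2(\mathcal O_{i,d}\times(0,T))$, and $\alpha_i,\mu_i>0$. We put $\kappa_i=\alpha_i/\mu_i$. A pair $(v_1,v_2)$ is a Nash equilibrium associated to $f$ if each $v_i$ minimizes $J_i$ when the other two controls are frozen.

A *trajectory* is a solution $\bar u$ of (1.1) with zero controls and some initial state $\bar u_0\in L^2(\Omega)$. We call it *reachable from $u_0$* if some leader and some associated Nash equilibrium give $u(T)=\bar u(T)$. We call it *reachable* if this happens for at least one $u_0$.

Under geometric assumptions and for sufficiently expensive followers, Theorem 3.4 of [20] states that $\bar u$ is reachable from every $u_0$ provided that
$$
\sum_{i=1}^2\int_0^T\!\!\int_{\mathcal O_{i,d}}\varrho^2|\bar u-\zeta_{i,d}|^2\,dxdt<\infty,\tag{1.2}
$$
where the weight $\varrho$ blows up exponentially at $t=T$. Similar conditions appear in [1, 2, 10], and Remark 3.5 of [20] argues that (1.2) is natural. Thus the trajectory is arbitrary only if the followers' targets are changed together with it. This suggests a question that does not seem to have been considered:

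*If the followers keep their targets, how many trajectories can the leader reach?*

The answer depends on the distance between the place where a follower acts and the place that it observes. For $0<r<R$, set
$$
D_*(r,R)=\min\{R-r,\ (\sqrt2-1)(R+r)\}.
$$
We consider three configurations. In the first two, the followers may be interchanged.

**(A)** There is an open ball $U\subset\mathcal O_{1,d}\setminus(\mathcal O\cup\mathcal O_2)$ with $0<|U\cap\mathcal O_1|<|U|$.

**(B)** We have $\mathcal O_1=B(x_1,r)$ and $B(x_1,R)\subset\Omega\setminus(\mathcal O\cup\mathcal O_2)$ for some $R>r$. The distance $D=\operatorname{dist}(\mathcal O_1,\mathcal O_{1,d})$ satisfies $0<D<D_*(r,R)$ and $D\neq\sqrt2\,r$. Near some point $x_0\in\partial\mathcal O_{1,d}$ closest to $x_1$, the set $\mathcal O_{1,d}$ is one side of a $C^1$ hypersurface.

**(C)** For $i=1,2$, we have $\mathcal O_i=B(x_i,r_i)$, and for some $R_i>r_i$,
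$$\overline{B(x_i,R_i)}\subset\Omega,\qquad \partial B(x_i,R_i)\subset\mathcal O,\qquad \operatorname{dist}(\mathcal O_i,\mathcal O_{i,d})>D_*(r_i,R_i).$$

Our main result, Theorem 3.4, states that under (A) or (B) **at most one trajectory is reachable**, and none is reachable if $\zeta_{1,d}$ is a nonzero constant. This holds however small the $\kappa_i>0$ are, although every trajectory is reachable when there are no followers. Theorem 4.3 shows that $D_*$ cannot be increased: under (C) and for small $\kappa_i$, every trajectory is reachable for all targets. The constant $\sqrt2-1=\tan(\pi/8)$ comes from the two different decay rates of the fourth order resolvent.

The closest negative results that we know concern insensitizing controls, where de Teresa and Zuazua [5] exhibit data for which a forward–backward heat system cannot be controlled. The idea that reachability is limited by holomorphic extension comes from the study of the reachable space of the heat equation [15, 4, 19], although we use none of those results. Passing to a wave equation, as we do in Proposition 3.3, is a form of transmutation; see for instance [7].

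The paper is organized as follows. Section 2 collects some lemmas. Section 3 proves the uniqueness of the reachable trajectory under (A) or (B). Section 4 treats (C) and deduces that $D_*$ is the critical distance.

## 2. Preliminaries

Let $A=\Delta^2$ with domain $H^4(\Omega)\cap H^2_0(\Omega)$. This operator is positive and self-adjoint, with compact resolvent. Put
$$X=L^2(0,T;H_0^2(\Omega))\cap H^1(0,T;H^{-2}(\Omega))\subset C([0,T];L^2(\Omega)),$$
and $B_\rho=B(0,\rho)$. We first recall some known results.

**Lemma 2.1** ([13, 11]). *There is a bounded linear map $u_0\mapsto f$ from $L^2(\Omega)$ to $L^2(\mathcal O\times(0,T))$ such that the solution of (1.1) with $v_1=v_2=0$ satisfies $u(T)=0$.*

**Lemma 2.2.** *(i)* ([12]) *Let $P$ be elliptic of order $m$ with constant coefficients. If $P^jy\in L^2(U)$ and $\|P^jy\|_{L^2(U)}\le C^{j+1}(mj)!$ for all $j\geq0$, then $y$ is real analytic in the open set $U$.*

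*(ii)* ([9, §11.1], semi-elliptic regularity) *If $y$ and $(\partial_\tau^2-\Delta^4)y$ are in $L^2_{\rm loc}$ on an open subset of $\mathbb R^{n+1}$, then so are $\partial_\tau y$ and $\partial_x^\beta y$ for $|\beta|\le8$.*

In particular, if $y_0\in L^2(\Omega)$ and $g=e^{-TA}y_0$, then
$$\|A^jg\|_{L^2}\le j!\,T^{-j}\|y_0\|_{L^2},\tag{2.1}$$
so $g$ is real analytic in $\Omega$.

**Lemma 2.3** (Holmgren–John; see [9, §8.6]). *Let $\omega\subset U$ be open. Suppose that a distribution solves $\Psi_{ss}=\Delta\Psi$ in $U\times\mathbb R$ and vanishes in $\omega\times(-\varepsilon,\varepsilon)$. Then it vanishes near $(x,s)$ whenever $x$ can be joined to $\omega$ by a path in $U$ of length less than $\varepsilon-|s|$.*

The operator $\sigma^2-\Delta$ has the fundamental solution
$$E_\sigma(x)=(2\pi)^{-n/2}(\sigma/|x|)^{n/2-1}K_{n/2-1}(\sigma|x|).$$
By analytic continuation, this is true for $|\arg\sigma|<\pi$. The standard bounds for $K_\nu$ [17, §§10.30, 10.40] give, for $x$ in a bounded set,
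$$|E_\sigma(x)|\le C|\sigma|^n|x|^{1-n}e^{-|x|\operatorname{Re}\sigma},\qquad|\sigma|\ge1,\quad|\arg\sigma|\le3\pi/4.\tag{2.2}$$

**Lemma 2.4.** *Let $0<\vartheta<\pi/2$, $\rho>0$ and $0<l<\rho'-\rho$. For $|\sigma|\ge1$, $|\arg\sigma|\le\vartheta$ and $y\in H^2(B_{\rho'})$,*
$$\|y\|_{L^2(B_\rho)}\le C\|(\Delta-\sigma^2)y\|_{L^2(B_{\rho'})}+Ce^{-l\operatorname{Re}\sigma}\|y\|_{H^1(B_{\rho'})}.$$

*Proof.* Take $l<l'<\rho'-\rho$ and $\eta\in C_c^\infty(B_{\rho'})$ equal to $1$ on $B_{\rho+l'}$. Then
$$\eta y=-E_\sigma*\big(\eta(\Delta-\sigma^2)y\big)-E_\sigma*[\Delta,\eta]y.$$
For the first term, use that $(|\xi|^2+\sigma^2)^{-1}$ is uniformly bounded. For the second, use (2.2) at distances at least $l'$. ∎

Let $S_\theta=\{k\in\mathbb C:|k|\ge1,\ |\arg k|\le\theta\}$. We write $F\lesssim G$ if $|F(k)|\le C|k|^N|G(k)|$ for some $C$ and $N$. The next lemma separates exponentials in a sector.

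**Lemma 2.5.** *Let $0<\theta<\pi/2$, and let $p_0,\dots,p_m\in\mathbb C$ satisfy*
$$\beta:=\min_{j\ge1}\big\{\operatorname{Re}(p_j-p_0)\cos\theta+|\operatorname{Im}(p_j-p_0)|\sin\theta\big\}>0.\tag{2.3}$$
*If the $F_j$ are holomorphic on $S_\theta$, $F_j\lesssim e^{-kp_j}$ and $\sum_{j=0}^mF_j=0$, then $F_0\lesssim e^{-kp_0-\beta k/2}$ for real $k\ge1$.*

*Proof.* We may assume that $p_0=0$. The expression in braces is $\max_\pm\operatorname{Re}(e^{\pm i\theta}p_j)$. We can therefore group the terms so that $-F_0=F^++F^-$, with $F^\pm\lesssim e^{-\beta|k|}$ on the ray $\arg k=\pm\theta$. On the opposite ray, $F^\pm=-F_0-F^\mp\lesssim1$.

Choose $q_\pm$ with $\operatorname{Re}(q_\pm e^{\pm i\theta})=\beta$ and $\operatorname{Re}(q_\pm e^{\mp i\theta})=0$. For large $N$, the function $k^{-N}e^{q_\pm k}F^\pm$ is of exponential type and bounded on $\partial S_\theta$. By the Phragmén–Lindelöf principle it is bounded in $S_\theta$. Since $\operatorname{Re}q_\pm=\beta/(2\cos\theta)$, the result follows. ∎

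**Lemma 2.6.** *Let $y\in C([0,\infty))$ have polynomial growth, and let $b>0$. If $\int_0^\infty e^{-\sigma s}y(s)\,ds=O(e^{-b\operatorname{Re}\sigma})$ as $\sigma\to\infty$ on the ray $\arg\sigma=\pi/4$, then $y=0$ on $[0,b]$.*

*Proof.* The entire function $\int_0^be^{\sigma(b-s)}y(s)\,ds$ has exponential type. It is bounded on this ray and for $\operatorname{Re}\sigma\le0$. By the Phragmén–Lindelöf principle it is bounded, hence constant. It tends to $0$ as $\sigma\to-\infty$, so it vanishes identically. ∎

We shall use the following splitting of the resolvent. For $k\in S_{\pi/8}$ and $G\in L^2(\Omega)$, set
$$\sigma_\pm=e^{\pm i\pi/4}k,\qquad\Phi=(A+k^4)^{-1}G,\qquad\Phi^\pm=(\Delta-\sigma_\mp^2)\Phi.\tag{2.4}$$
Then $|\arg\sigma_\pm|\le3\pi/8$ and
$$(\Delta-\sigma_\pm^2)\Phi^\pm=G,\qquad\Phi=\frac{\Phi^+-\Phi^-}{2ik^2},\qquad\|\Phi^\pm\|_{H^2(\Omega)}\le C|k|^2\|G\|_{L^2}.\tag{2.5}$$

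Finally, let $Y$ be a real spherical harmonic of degree $\ell$, let $\nu=\ell+n/2-1$, and put
$$y_Y(\rho)=\rho^{(n-1)/2}\int_{\mathbb S^{n-1}}y(\rho\omega)Y(\omega)\,d\omega .$$
Then $(\Delta y)_Y=y_Y''-(\nu^2-\frac14)\rho^{-2}y_Y$. We use the normalized Bessel functions
$$\mathsf I=\sqrt{2\pi x}\,I_\nu,\quad\mathsf K=\sqrt{2x/\pi}\,K_\nu,\quad\mathsf H_+=\sqrt{\pi x/2}\,H^{(1)}_\nu,\quad\mathsf H_-=\sqrt{\pi x/2}\,H^{(2)}_\nu,$$
and $\mathsf J=\mathsf H_++\mathsf H_-=\sqrt{2\pi x}\,J_\nu$. For fixed $\nu$, as $x\to\infty$ with $|\arg x|\le3\pi/8$,
$$\mathsf I(x)\sim e^x,\qquad\mathsf K(x)\sim e^{-x},\qquad\mathsf H_\pm(x)\sim e^{\pm i(x-\nu\pi/2-\pi/4)},\tag{2.6}$$
and these relations may be differentiated [17, §§10.17, 10.40]. With $W[a,b]=ab'-a'b$, we have $W[\mathsf K(\sigma\,\cdot),\mathsf I(\sigma\,\cdot)]=2\sigma$.

## 3. The case of nearby observation

### 3.1. Characterization of the reachable trajectories

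Each $J_i$ is convex in $v_i$. Hence, for all values of the weights, $(v_1,v_2)$ is a Nash equilibrium if and only if $v_i=-\kappa_i\phi_i$ on $\mathcal O_i\times(0,T)$, where
$$-\partial_t\phi_i+A\phi_i=(u-\zeta_{i,d})\chi_{\mathcal O_{i,d}},\qquad\phi_i|_{t=T}=0;$$
see [20, §3.1].

From now on we use the reversed time $\tau=T-t$. Put $z=u-\bar u$ and $h_i=\bar u-\zeta_{i,d}$. Then $\bar u$ is reachable from $u_0$ if and only if there are $f\in L^2(\mathcal O\times(0,T))$ and $z,\phi_1,\phi_2\in X$ with $z(T)=u_0-\bar u_0$ and
$$
\begin{cases}
-\partial_\tau z+Az=f\chi_{\mathcal O}-\kappa_1\phi_1\chi_{\mathcal O_1}-\kappa_2\phi_2\chi_{\mathcal O_2},\\
\partial_\tau\phi_i+A\phi_i=(z+h_i)\chi_{\mathcal O_{i,d}},\qquad i=1,2,\\
z(0)=\phi_1(0)=\phi_2(0)=0.
\end{cases}\tag{3.1}
$$
We shall study this system when
$$h_1(\tau)=e^{-(T-\tau)A}y_0-\zeta_0,\qquad y_0\in L^2(\Omega),\quad\zeta_0\in\mathbb R.\tag{3.2}$$
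Throughout this section, $g=e^{-TA}y_0$, $\phi=\phi_1$ and $\kappa=\kappa_1$.

### 3.2. Overlapping regions

**Proposition 3.1.** *Assume (A). If (3.1) has a solution with $h_1$ given by (3.2), then $y_0=0$ and $\zeta_0=0$.*

*Proof.* Let $\chi=\chi_{\mathcal O_1}$, $P=\Delta^4$ and $w=z+h_1$. In $U\times(0,T)$ we have
$$w_\tau=\Delta^2w+\kappa\chi\phi,\qquad\phi_\tau=w-\Delta^2\phi.$$
Hence $\phi\in C^1([0,T];H^{-4}(U))$ and
$$\phi_{\tau\tau}=(P+\kappa\chi)\phi,\qquad\phi(0)=0,\qquad\phi_\tau(0)=g_0:=g-\zeta_0 .$$
The odd extension of $\phi$ solves the same equation in $U\times(-T,T)$. Since $\chi$ does not depend on $\tau$, Lemma 2.2(ii) applies successively to all its $\tau$-derivatives. Thus $\phi\in C^\infty((-T,T);H^8_{\rm loc}(U))$, and
$$g_j:=\partial_\tau^{2j+1}\phi(0)\in H^8_{\rm loc}(U),\qquad g_{j+1}=(P+\kappa\chi)g_j.\tag{3.3}$$

We need the following fact:
$$y\in C^\infty(U)\ \text{ and }\ \chi y\in H^8_{\rm loc}(U)\quad\Longrightarrow\quad P(\chi y)=\chi Py.\tag{3.4}$$
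Indeed, the derivatives of order at most $8$ of an $H^8_{\rm loc}$ function vanish almost everywhere on its zero set. Applying this to $\chi y$ and to $(1-\chi)y$ gives (3.4).

By induction, (3.3) and (3.4) yield
$$g_j=P^jg_0+\chi\big[(P+\kappa)^j-P^j\big]g_0 .$$
For $j\ge1$, the bracket is a polynomial in $P$ of degree exactly $j-1$. These polynomials span all polynomials, so $\chi P^jg_0\in H^8_{\rm loc}(U)$ for every $j\ge0$. By (3.4) again, $P^j(\chi g_0)=\chi P^jg_0$.

Now (2.1) and Lemma 2.2(i) show that $\chi g_0$ is real analytic in $U$. It vanishes on a set of positive measure, hence in all of $U$. So $g_0=0$ on the nonempty open set $U\cap\mathcal O_1$, and $g\equiv\zeta_0$ in $\Omega$ by analyticity. Since $g\in H^2_0(\Omega)$, we get $\zeta_0=0$ and $g=0$. Therefore $y_0=0$. ∎

### 3.3. Separated regions

Under (B), the follower's control is exponentially small near $\tau=0$, and the preceding argument does not apply. We first isolate an exponentially small obstruction.

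Take $x_1=0$, and write $r_0=r+D$ and $\chi=\chi_{\mathcal O_{1,d}}$. Since $\cot(\pi/8)=1+\sqrt2$,
$$\frac D{\sqrt2}\cot\frac\pi8+\Big|\frac D{\sqrt2}-r\Big|=\max\{D+r,\ (1+\sqrt2)D-r\}.$$
This number is less than $R$ precisely when $D<D_*(r,R)$. We can therefore fix $\theta\in(0,\pi/8)$ and $R_1\in(r_0,R)$ such that
$$\frac D{\sqrt2}\cos\theta+\Big|\frac D{\sqrt2}-r\Big|\sin\theta<R_1\sin\theta.\tag{3.5}$$

**Proposition 3.2.** *Assume (B), and suppose that (3.1) has a solution for some square integrable $h_1,h_2$. Let $H(k)=\int_0^Te^{-k^4\tau}h_1(\tau)\,d\tau$. Then there is $\varepsilon>0$ such that, for every spherical harmonic $Y$,*
$$\int_{r_0}^{R_1}\mathsf K(\sigma_+\rho)\,(\chi H(k))_Y(\rho)\,d\rho=O\big(e^{-(r_0+\varepsilon)\operatorname{Re}\sigma_+}\big)\qquad\text{as }k\to+\infty.\tag{3.6}$$
*The implied constant may depend on $Y$, but $\varepsilon$ does not.*

*Proof.* For $k\in S_\theta$, let $Z=\int_0^Te^{-k^4\tau}z\,d\tau$ and $G=\chi(Z+H)$. Define $\Phi$ and $\Phi^\pm$ by (2.4). From (3.1),
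$$\int_0^Te^{-k^4\tau}\phi\,d\tau=\Phi-e^{-k^4T}(A+k^4)^{-1}\phi(T).$$
The first equation of (3.1), together with $z(0)=0$, gives $\|Z\|_{H^4(\Omega)}\lesssim1$ and
$$(\Delta^2-k^4)Z=-\kappa\chi_{B_r}\Phi+\mathcal R\quad\text{in }B_R,\qquad\|\mathcal R\|_{L^2}\le Ce^{-T|k|^4\cos4\theta}.\tag{3.7}$$
All these functions are holomorphic in $k$.

**Step 1: the state is exponentially small.** Since $G=0$ in $B_{r_0}$, Lemma 2.4 and (2.5) give $\|\Phi\|_{L^2(B_r)}\le Ce^{-c|k|}$. On the rays $\arg k=\pm\theta$, write
$$\Delta^2-k^4=(\Delta-(\mp ik)^2)(\Delta-k^2),\qquad|\arg(\mp ik)|=\pi/2-\theta.$$
Two applications of Lemma 2.4 to (3.7) show that $\|Z\|_{L^2(B_{R_1})}\le Ce^{-c_1|k|}$ on both rays, for some $c_1>0$. The Phragmén–Lindelöf principle, applied to $e^{c_1k}Z$, gives
$$\|Z(k)\|_{L^2(B_{R_1})}\le Ce^{-c_1k}\qquad\text{for real }k\ge1.\tag{3.8}$$

**Step 2: the follower's response.** In $B_{r_0}$, the functions $\Phi^\pm$ are smooth solutions of $(\Delta-\sigma_\pm^2)\Phi^\pm=0$. Hence $\Phi_Y^\pm=a_\pm(k)\,\mathsf I(\sigma_\pm\rho)$ for $\rho\le r_0$. Integrating the derivative of the Wronskian, we find
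$$2\sigma_\pm a_\pm=W[\mathsf K(\sigma_\pm\cdot),\Phi^\pm_Y](R_1)-\int_{r_0}^{R_1}\mathsf K(\sigma_\pm\rho)\,G_Y\,d\rho.\tag{3.9}$$
In particular, $a_\pm$ is holomorphic on $S_\theta$ and $a_\pm\lesssim e^{-\sigma_\pm r_0}$.

**Step 3: a term that the leader cannot cancel.** Let $V=(\Delta-k^2)Z$, so that $\|V\|_{H^2}\lesssim1$. By (3.7) and Green's formula in $B_{R_1}$,
$$W[\mathsf J(k\,\cdot),V_Y](R_1)+\kappa\int_0^r\Phi_Y\,\mathsf J(k\rho)\,d\rho=\int_0^{R_1}\mathcal R_Y\,\mathsf J(k\rho)\,d\rho .$$
Also,
$$(1\pm i)k^2\int_0^r\mathsf I(\sigma_\pm\rho)\,\mathsf J(k\rho)\,d\rho=W[\mathsf J(k\,\cdot),\mathsf I(\sigma_\pm\cdot)](r).$$
Using (2.5) and $\mathsf J=\mathsf H_++\mathsf H_-$, we obtain
$$
\sum_{\epsilon=\pm}W[\mathsf H_\epsilon(k\,\cdot),V_Y](R_1)
+\frac{\kappa}{2ik^4}\sum_{\epsilon,\epsilon'=\pm}\frac{\epsilon' a_{\epsilon'}}{1+\epsilon' i}\,W[\mathsf H_\epsilon(k\,\cdot),\mathsf I(\sigma_{\epsilon'}\cdot)](r)
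=\int_0^{R_1}\mathcal R_Y\,\mathsf J(k\rho)\,d\rho .
$$
By (2.6), each of the six terms on the left is $\lesssim e^{-kp}$. The exponents are
$$p=-\epsilon iR_1\quad\text{in the first sum},\qquad p=e^{\epsilon' i\pi/4}D-\epsilon ir\quad\text{in the second}.$$
We single out the term $\epsilon=\epsilon'=+$, for which
$$p_0=\frac D{\sqrt2}+i\Big(\frac D{\sqrt2}-r\Big).$$
Condition (2.3) holds for all the other terms:

- For $p=\pm iR_1$, it follows from (3.5).
- For the other three terms of the second sum, $p-p_0$ equals $2ir$, $-i\sqrt2D$ or $i(2r-\sqrt2D)$. These numbers are purely imaginary, and they are nonzero because $D>0$ and $D\ne\sqrt2\,r$.
- For the right-hand side, (3.7) allows us to take $p=p_0+1$.

The resulting $\beta$ does not depend on $Y$. Moreover,
$$\big|W[\mathsf H_+(k\,\cdot),\mathsf I(\sigma_+\cdot)](r)\big|\sim|\sigma_+-ik|\,e^{r\operatorname{Re}\sigma_+}\qquad\text{as }k\to+\infty.$$
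Lemma 2.5 therefore gives $a_+\lesssim e^{-\sigma_+r_0-\beta k/2}$ for large real $k$.

We insert this estimate and (3.8) into (3.9). The boundary term there is $\lesssim e^{-\sigma_+R_1}$, with $R_1>r_0$. This proves (3.6). ∎

**Proposition 3.3.** *Assume (B). If (3.1) has a solution with $h_1$ given by (3.2), then $y_0=0$ and $\zeta_0=0$.*

*Proof.* **Step 1: passage to a wave equation.** Let
$$\mathsf C(x)=\cos\frac x{\sqrt2}\cosh\frac x{\sqrt2},\qquad \tilde h(s)=\mathsf C(sA^{1/4})g-\zeta_0=\sum_{j\ge0}\frac{(-1)^js^{4j}}{(4j)!}A^jg-\zeta_0.$$
By (2.1), $\tilde h$ is smooth on $\Omega\times\mathbb R$. For real $k\ge1$ and $\sigma=e^{i\pi/4}k$, we claim that
$$\Big\|\sigma\int_0^1e^{-\sigma s}\tilde h(s)\,ds-k^4H(k)\Big\|_{L^2(\Omega)}\le Ce^{-k/4}.\tag{3.10}$$
By the spectral theorem, it suffices to compare, uniformly in $a\ge0$, the numbers
$$e^{-Ta^4}\sigma\int_0^1e^{-\sigma s}\mathsf C(as)\,ds\qquad\text{and}\qquad e^{-Ta^4}k^4\int_0^Te^{(a^4-k^4)\tau}\,d\tau .$$
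The constant $\zeta_0$ corresponds to $a=0$. If $a\ge k/2$, both numbers are $O(e^{-k})$. If $a\le k/2$, extending the integrals to $(0,\infty)$ changes them by $O(e^{-k/4})$, since $|\mathsf C(as)|\le e^{as/\sqrt2}$. After this extension both equal $e^{-Ta^4}k^4/(k^4-a^4)$, because $\sigma^4=-k^4$. This proves (3.10).

Let $\Psi$ be the finite energy solution of
$$\Psi_{ss}-\Delta\Psi=\chi\,\chi_{B_{R_1}}\,\tilde h(s)\,\chi_{(0,1)}(s)\quad\text{in }\mathbb R^n\times\mathbb R,\qquad\Psi=0\quad\text{for }s\le0 .$$
Its $H^1$ norm grows at most linearly. Its Laplace transform in $s$ is the $H^2(\mathbb R^n)$ solution of
$$(\sigma^2-\Delta)\hat\Psi=\tilde G:=\chi\,\chi_{B_{R_1}}\int_0^1e^{-\sigma s}\tilde h\,ds.$$
The function $\hat\Psi_Y$ is a multiple of $\mathsf K(\sigma\rho)$ for $\rho>R_1$. As in (3.9), it follows that
$$\hat\Psi_Y(\rho)=\frac{\mathsf I(\sigma\rho)}{2\sigma}\int_{r_0}^{R_1}\mathsf K(\sigma\rho')\,\tilde G_Y(\rho')\,d\rho',\qquad0<\rho<r_0 .$$
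By (3.6) and (3.10), this is $O(e^{-\varepsilon'\operatorname{Re}\sigma})$, where $\varepsilon'\in(0,1)$ is independent of $Y$ and $\rho$. We apply Lemma 2.6 for each $Y$ and $\rho$, and conclude that
$$\Psi=0\quad\text{in }B_{r_0}\times(-\infty,\varepsilon').$$

The ball $B_{r_0}$ touches $\mathcal O_{1,d}$ at $x_0$, where the boundary is $C^1$. Exterior points near $x_0$ can therefore be joined to $B_{r_0}$ by short segments avoiding $\overline{\mathcal O_{1,d}}$. By Lemma 2.3, there is a small ball $U\subset B_{R_1}$ centered at $x_0$ such that
$$\Psi=0\quad\text{in }(U\setminus\overline{\mathcal O_{1,d}})\times(-\infty,\varepsilon'/2).\tag{3.11}$$
We take $U$ so small that $\Gamma_0=U\cap\partial\mathcal O_{1,d}$ is a $C^1$ hypersurface.

**Step 2: vanishing of Cauchy data.** For even $m$, define smooth functions on $\Omega$ by
$$b_0=0,\qquad b_{m+2}=\Delta b_m+\partial_s^m\tilde h(0).$$
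A direct computation gives $b_2=g-\zeta_0$, $b_4=\Delta g$, $b_6=b_8=0$ and, for $j\ge1$,
$$b_{8j+2}=A^{2j}g,\qquad b_{8j+4}=\Delta A^{2j}g,\qquad b_{8j+6}=b_{8j+8}=0.\tag{3.12}$$
We claim that
$$b_m=0\quad\text{and}\quad\nabla b_m=0\quad\text{on }\Gamma_0,\qquad\text{for every even }m.\tag{3.13}$$

Suppose that this holds for all even $m'<m$. Then $\Delta(\chi b_{m'})=\chi\Delta b_{m'}$ in $U$ for these $m'$. The function $\Psi$ is smooth in $s\in[0,1)$ with values in distributions, and its odd derivatives vanish at $s=0^+$. Hence $\Psi_m=\partial_s^m\Psi$ satisfies, in $U\times[0,1)$,
$$(\partial_s^2-\Delta)\Psi_m=\chi\,\partial_s^m\tilde h,\qquad\Psi_m(0)=\chi b_m,\qquad\partial_s\Psi_m(0)=0 .$$

Fix $x_*\in\Gamma_0$, and let $e$ be the unit normal at $x_*$ pointing into $\mathcal O_{1,d}$. Consider
$$\delta^{-l}\,\Psi_m(x_*+\delta x,\delta s)\qquad\text{as }\delta\to0^+,$$
first with $l=0$. The rescaled source is $O(\delta^{2-l})$ on bounded sets. The rescaled initial position converges in $L^2_{\rm loc}$ to $\gamma\,(x\cdot e)_+^l$, where $\gamma=\partial_e^lb_m(x_*)$ and $t_+^0=\chi_{\{t>0\}}$. By finite speed of propagation and $L^2$ well-posedness, the rescaled solutions converge locally to
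$$\frac\gamma2\big[(x\cdot e+s)_+^l+(x\cdot e-s)_+^l\big].$$
By (3.11), this limit vanishes for $x\cdot e<0$ and $s>0$. Thus $\gamma=0$.

So $b_m=0$ on all of $\Gamma_0$, and $\nabla b_m$ is normal to $\Gamma_0$. We may now repeat the argument with $l=1$, which proves (3.13).

**Step 3: separation of the eigenfunctions.** For $\psi\in C_c^\infty(U)$, the functional
$$\Lambda(y)=\int_{\mathcal O_{1,d}}(y\,\Delta^2\psi-\psi\,Ay)\,dx$$
is continuous on the domain of $A$. By (3.12), (3.13) and Green's formula, $\Lambda(A^{2j}g)=0$ for all $j\ge1$.

Write $g=\sum_pe_p$, where $Ae_p=\lambda_pe_p$ and the $\lambda_p>0$ are distinct. Then $|\Lambda(e_p)|\le C\lambda_pe^{-T\lambda_p}$. By Weyl's law, the series $\sum_p\Lambda(e_p)\cos(\lambda_pt)$ converges absolutely and is holomorphic for $|\operatorname{Im}t|<T$. All its derivatives of positive order vanish at $0$, so it is constant. Its mean value over $\mathbb R$ against $\cos(\lambda_pt)$ then gives $\Lambda(e_p)=0$.

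Since $\psi$ is arbitrary, $(\Delta^2-\lambda_p)(\chi e_p)=0$ in $U$. Thus $\chi e_p$ is real analytic in $U$. It vanishes on an open subset, so it is zero. Hence $e_p=0$ on $U\cap\mathcal O_{1,d}$, and then in $\Omega$ by analyticity.

We conclude that $g=0$ and $y_0=0$. Finally, (3.13) with $m=2$ gives $\zeta_0=0$. ∎

### 3.4. Uniqueness of the reachable trajectory

**Theorem 3.4.** *Assume (A) or (B). Let $T$, $\alpha_i$, $\mu_i>0$ and $\zeta_{i,d}\in L^2(\mathcal O_{i,d}\times(0,T))$ be arbitrary. Then at most one trajectory of (1.1) is reachable. If $\zeta_{1,d}$ is a nonzero constant, no trajectory is reachable.*

*Proof.* Suppose that $\bar u^1$ and $\bar u^2$ are reachable, possibly from different initial states. Subtract the two systems (3.1). The targets cancel, and we obtain a solution of (3.1) in which $h_1$ has the form (3.2), with $y_0=\bar u^1_0-\bar u_0^2$ and $\zeta_0=0$. Proposition 3.1 or Proposition 3.3 gives $\bar u^1=\bar u^2$.

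If $\zeta_{1,d}\equiv\zeta_0$ and $\bar u$ is reachable, then (3.2) holds with $y_0=\bar u_0$. The same propositions give $\zeta_0=0$. ∎

**Remark 3.5.** The number one is attained. If both targets are restrictions of a trajectory $\bar u$, then $\bar u$ is reachable from $\bar u_0$ with zero controls. More generally, under (A) or (B), a trajectory reached by means of [20, Theorem 3.4] is the only one that the leader can reach against those followers.

## 4. The case of distant observation

### 4.1. Cancelling one follower

In this subsection we assume (C), fix one follower, drop its index, and take its center to be $0$. Put $D=\operatorname{dist}(B_r,\mathcal O_d)>D_*(r,R)$. Functions on $\mathcal O_d$ are extended by zero.

**Lemma 4.1.** *For every $R_1>R$ sufficiently close to $R$, there are bounded operators $M(\lambda):L^2(\mathcal O_d)\to L^2(B_{R_1})$, holomorphic in $\operatorname{Re}\lambda>1$, such that*
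$$(\Delta^2-\lambda)M(\lambda)G=\chi_{B_r}(A+\lambda)^{-1}G\quad\text{in }B_{R_1},\qquad\|M(\lambda)\|\le Ce^{-c|\lambda|^{1/4}}.$$

*Proof.* Let $k=\lambda^{1/4}\in S_{\pi/8}$, and use the notation (2.4). It suffices to find $V^\pm$, linear in $G$ and holomorphic in $k$, such that
$$(\Delta+k^2)V^\pm=\chi_{B_r}\Phi^\pm\quad\text{in }B_{R_1},\qquad\|V^\pm\|_{L^2(B_{R_1})}\le Ce^{-c|k|}\|G\|_{L^2}.\tag{4.1}$$
Indeed, convolution with $E_k$ is uniformly bounded on $L^2(\mathbb R^n)$, so we can then take
$$M(\lambda)G=-\frac1{2ik^2}\,E_k*\big(\chi_{B_{R_1}}(V^+-V^-)\big).$$

**Case 1: $D\le R-r$.** Then $D>(\sqrt2-1)(R+r)$ and $B_{r+D}\subset\Omega$. For $R_1$ close to $R$, choose $l$ with $(\sqrt2-1)(R_1+r)<l<D$. We use a different fundamental solution of the Helmholtz operator for each component:
$$V^\pm=-E_{\mp ik}*(\chi_{B_r}\Phi^\pm).$$
Write $k=|k|e^{i\varphi}$. By (2.2), (2.5) and Lemma 2.4,
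$$\|V^\pm\|_{L^2(B_{R_1})}\lesssim\exp\Big(|k|\Big[(R_1+r)\max\{0,\mp\sin\varphi\}-l\cos\Big(\frac\pi4\pm\varphi\Big)\Big]\Big)\|G\|_{L^2}.$$
The ratio $\sin\psi/\cos(\pi/4-\psi)$ increases on $[0,\pi/8]$, with maximum $\tan(\pi/8)=\sqrt2-1$. So the square bracket is negative, uniformly for $|\varphi|\le\pi/8$. This proves (4.1).

**Case 2: $D>R-r$.** For $R_1$ close to $R$, choose $R_2$ with
$$R_1<R_2<\min\{r+D,\operatorname{dist}(0,\partial\Omega)\}.$$
Fix a sign and write $\sigma=\sigma_\pm$. In $B_{R_2}$, expand in an orthonormal basis of spherical harmonics:
$$\frac{\Phi^\pm}{\sigma^2+k^2}=\sum_Y\rho^{1-n/2}a_Y(t)\,Y,\qquad t=\log\rho .$$
Each $a=a_Y$ is a multiple of $I_\nu(\sigma e^t)$, and it solves
$$a''=qa,\qquad q=\nu^2+\sigma^2e^{2t}.$$
Let $b=b_Y$ have the same Cauchy data as $a$ at $t_0=\log r$ and solve
$$b''=\tilde qb,\qquad\tilde q=\nu^2-k^2e^{2t}.$$
Define $V^\pm=\Phi^\pm/(\sigma^2+k^2)$ in $B_r$, and $V^\pm=\sum_Y\rho^{1-n/2}b_Y\,Y$ for $r<\rho<R_1$. Each mode is $C^1$ across $\rho=r$, is holomorphic in $k$, and satisfies the equation in (4.1). The estimate in $B_r$ follows from Lemma 2.4. It remains to bound $b$ uniformly in $\nu$.

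Put $t_j=\log R_j$ for $j=1,2$, and
$$m=\nu+|k|,\qquad q_*=\nu^2+e^{3\pi i/4}|k|^2e^{2t},\qquad\gamma=\operatorname{Re}\sqrt{q_*}.$$
The three numbers $-k^2$, $e^{3\pi i/4}|k|^2$, $\sigma^2$ have the same modulus and nondecreasing real parts. Consequently
$$|q|\ge|q_*|,\qquad\operatorname{Re}\sqrt q\ge\gamma,\qquad\big|\tilde q+|q_*|\big|\le\big|q_*+|q_*|\big|=2\gamma|q_*|^{1/2}.\tag{4.2}$$
On $[t_0,t_2]$ we also have $\gamma\ge cm$, while $q$, $q_*$ and their $t$-derivatives are $O(m^2)$.

We first bound the growth of $a$ from below. We have
$$a'\bar a=\int_{-\infty}^t(|a'|^2+q|a|^2)\,dt'.$$
For $t'\le t$, the number $q(t')$ lies in the convex cone generated by $1$ and $q(t)$. Therefore $\operatorname{Re}(a'\,\overline{\sqrt q\,a})\ge0$, and $\Pi=a'+\sqrt q\,a$ satisfies $|\Pi|^2\ge|a'|^2+|q||a|^2$. Since $\Pi'=\sqrt q\,\Pi+(\sqrt q)'a$, we obtain
$$(|\Pi|^2)'\ge(2\gamma-C)|\Pi|^2\quad\text{on }[t_0,t_2].$$

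Next, let $\mathcal E=|b'|^2+|q_*||b|^2$. By (4.2),
$$\mathcal E'=2\operatorname{Re}\big((\tilde q+|q_*|)\,b\,\bar b'\big)+|q_*|'\,|b|^2\le(2\gamma+C)\mathcal E,\qquad\mathcal E(t_0)\le|\Pi(t_0)|^2 .$$
Hence, for $t_0\le t\le t_1$,
$$\mathcal E(t)\le C|\Pi(t_2)|^2\exp\Big(-2\int_{t_1}^{t_2}\gamma\Big)\le Ce^{-cm}\big(|a(t_2)|^2+|a'(t_2)|^2\big).$$
The constants are independent of $Y$ and $k$. We sum over $Y$, and use the trace theorem on $\partial B_{R_2}$ together with (2.5). This gives the locally uniform convergence of the series and the estimate in (4.1). ∎

For $w\in L^2(\mathcal O_d\times(0,T))$, let $\phi[w]$ be the solution of $\phi_\tau+A\phi=w\chi_{\mathcal O_d}$ with $\phi(0)=0$.

**Proposition 4.2.** *There is a bounded linear map $w\mapsto(y,f)$ from $L^2(\mathcal O_d\times(0,T))$ to $X\times L^2(\mathcal O\times(0,T))$ such that*
$$-y_\tau+Ay=f\chi_{\mathcal O}+\phi[w]\chi_{B_r},\qquad y(0)=y(T)=0.$$

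*Proof.* Take $R_1$ as in Lemma 4.1, so close to $R$ that $\{R\le|x|\le R_1\}\subset\mathcal O$. Take $\eta\in C_c^\infty(B_{R_1})$ equal to $1$ near $\overline{B_R}$. By interior elliptic regularity,
$$\|\eta M(\lambda)G\|_{H^4}+|\lambda|\,\|\eta M(\lambda)G\|_{L^2}\le C\|G\|_{L^2},\qquad\operatorname{Re}\lambda>1.$$
Extend $w$ by zero for $\tau>T$, and let $\hat w$ be its Laplace transform. By the Paley–Wiener theorem, $\eta M(\lambda)\hat w(\lambda)$ is the Laplace transform of a function $y$ that vanishes for $\tau<0$ and satisfies
$$\|e^{-\tau}y\|_{L^2(\mathbb R;H_0^4(\Omega))\cap H^1(\mathbb R;L^2(\Omega))}\le C\|w\|_{L^2}.$$
In particular, $y(0)=0$.

The Laplace transform of $f:=-y_\tau+Ay-\phi[w]\chi_{B_r}$ is $[\Delta^2,\eta]M(\lambda)\hat w$. So $f$ is supported in $\mathcal O$. Take real parts and restrict to $(0,T)$.

Finally, Lemma 2.1 gives a solution controlled from $\mathcal O$ that equals $y(T)$ at $\tau=T$ and vanishes at $\tau=0$. Subtracting it completes the proof. ∎

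### 4.2. Exact controllability

**Theorem 4.3.** *Assume (C). There is $\kappa_0>0$, depending only on $T$ and the geometry, with the following property. If $\kappa_1,\kappa_2\le\kappa_0$, then for all targets $\zeta_{i,d}\in L^2(\mathcal O_{i,d}\times(0,T))$, every trajectory $\bar u$ is reachable from every $u_0\in L^2(\Omega)$. The leader can be chosen so that*
$$\|f\|_{L^2(\mathcal O\times(0,T))}\le C\Big(\|u_0-\bar u_0\|_{L^2(\Omega)}+\sum_{i=1}^2\|\bar u-\zeta_{i,d}\|_{L^2(\mathcal O_{i,d}\times(0,T))}\Big).$$

*Proof.* Let $w\mapsto(\mathcal K_iw,\mathcal F_iw)$ be the map of Proposition 4.2 for the $i$-th follower. By Lemma 2.1 there is a pair $(z^0,f^0)$, of norm at most $C\|u_0-\bar u_0\|_{L^2}$, such that
$$-z^0_\tau+Az^0=f^0\chi_{\mathcal O},\qquad z^0(T)=u_0-\bar u_0,\qquad z^0(0)=0.$$
Regard $\mathcal K_i$ as an operator into $L^2(Q)$, and choose $\kappa_0$ with $\kappa_0(\|\mathcal K_1\|+\|\mathcal K_2\|)\le\frac12$. By Banach's fixed point theorem, the equation
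$$z=z^0-\sum_{i=1}^2\kappa_i\,\mathcal K_i\big((z+h_i)|_{\mathcal O_{i,d}}\big)$$
has a solution in $L^2(Q)$, with $\|z\|\le2\|z^0\|+\|h_1\|+\|h_2\|$. This solution belongs to $X$ and satisfies $z(0)=0$ and $z(T)=u_0-\bar u_0$. It solves (3.1) with
$$f=f^0-\sum_{i=1}^2\kappa_i\,\mathcal F_i\big((z+h_i)|_{\mathcal O_{i,d}}\big),$$
and the estimate follows. ∎

### 4.3. The critical distance

We can now compare the two regimes in the same geometry.

**Theorem 4.4.** *For $i=1,2$, let $\mathcal O_i=B(x_i,r_i)$, let $\mathcal O_{i,d}$ be of class $C^1$, and put $D_i=\operatorname{dist}(\mathcal O_i,\mathcal O_{i,d})$. Suppose that, for some $r_i<R_i<R_i'$,*
$$B(x_i,R_i')\subset\Omega,\qquad B(x_i,R_i)\cap(\mathcal O\cup\mathcal O_{3-i})=\emptyset,\qquad\{R_i<|x-x_i|<R_i'\}\subset\mathcal O .$$
*Fix arbitrary square integrable targets.*

1. *If $D_i>D_*(r_i,R_i)$ for both $i$, and $\kappa_1,\kappa_2$ are sufficiently small, then every trajectory is reachable from every initial state.*
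2. *If $0<D_i<D_*(r_i,R_i)$ and $D_i\ne\sqrt2\,r_i$ for some $i$, then for all $\kappa_1,\kappa_2>0$ at most one trajectory is reachable.*

*Proof.* In the first case, $D_*$ is continuous, so (C) holds with radii slightly larger than $R_i$. Theorem 4.3 then applies. In the second case, (B) holds for the $i$-th follower, and Theorem 3.4 applies. ∎

**Remark 4.5.** If $r<(\sqrt2-1)R$, then $D_*=(\sqrt2-1)(R+r)<R-r$. In this range, all trajectories can remain reachable even though a follower's observation region is closer to it than the leader is.

We have not settled the critical case $D=D_*$, or contact ($D=0$) without (A). We have also excluded the value $D=\sqrt2\,r$ below the threshold, where two exponents in the proof of Proposition 3.2 coincide. Our proofs use constant coefficients, and we make no claim for the lower order terms and nonlinearities allowed in [20].

## References

[1] F. D. Araruna, E. Fernández-Cara, M. C. Santos, Stackelberg–Nash exact controllability for linear and semilinear parabolic equations, *ESAIM Control Optim. Calc. Var.* 21 (2015), 835–856.

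[2] F. D. Araruna, E. Fernández-Cara, S. Guerrero, M. C. Santos, New results on the Stackelberg–Nash exact control of linear parabolic equations, *Systems Control Lett.* 104 (2017), 78–85.

[3] N. Carreño, M. C. Santos, Stackelberg–Nash exact controllability for the Kuramoto–Sivashinsky equation with boundary and distributed controls, *J. Differential Equations* 343 (2023), 1–63.

[4] J. Dardé, S. Ervedoza, On the reachable set for the one-dimensional heat equation, *SIAM J. Control Optim.* 56 (2018); arXiv:1609.02692.

[5] L. de Teresa, E. Zuazua, Identification of the class of initial data for the insensitizing control of the heat equation, *Commun. Pure Appl. Anal.* 8 (2009), 457–471.

[6] J. I. Díaz, J.-L. Lions, On the approximate controllability of Stackelberg–Nash strategies, in *Ocean Circulation and Pollution Control*, Springer, 2004.

[7] S. Ervedoza, E. Zuazua, Sharp observability estimates for heat equations, *Arch. Ration. Mech. Anal.* 202 (2011), 975–1017.

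[8] S. Guerrero, K. Kassab, Carleman estimate and null controllability of a fourth order parabolic equation in dimension $N\ge2$, *J. Math. Pures Appl.* 121 (2019), 135–161.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators I, II*, Springer, 1983.

[10] V. Hernández-Santamaría, L. de Teresa, Robust Stackelberg controllability for a parabolic equation, arXiv:1610.06149.

[11] K. Kassab, Null controllability of semi-linear fourth order parabolic equations, *J. Math. Pures Appl.* 136 (2020), 279–312.

[12] T. Kotake, M. S. Narasimhan, Regularity theorems for fractional powers of a linear elliptic operator, *Bull. Soc. Math. France* 90 (1962), 449–471.

[13] J. Le Rousseau, L. Robbiano, Spectral inequality and resolvent estimate for the bi-Laplace operator, *J. Eur. Math. Soc.* 22 (2020), 1003–1094.

[14] J.-L. Lions, Some remarks on Stackelberg's optimization, *Math. Models Methods Appl. Sci.* 4 (1994), 477–487.

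[15] P. Martin, L. Rosier, P. Rouchon, On the reachable states for the boundary control of the heat equation, *Appl. Math. Res. Express* (2016); arXiv:1509.09072.

[16] J. Nash, Non-cooperative games, *Ann. of Math.* 54 (1951), 286–295.

[17] F. W. J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[18] H. von Stackelberg, *Marktform und Gleichgewicht*, Springer, 1934.

[19] A. Strohmaier, A. Waters, Analytic properties of heat equation solutions and reachable sets, *Math. Z.* 302 (2022); arXiv:2006.05762.

[20] B. You, F. Li, Hierarchical exact controllability of the fourth order parabolic equations, arXiv:2211.00428.
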